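\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\operatorname{IP}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}

\title{Networks on Which Scaling Is Almost Optimal\\ for Distributed Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Forster and Nanongkai [FOCS'18], exact single-source shortest paths (SSSP) with integer weights up to $W$ are computed in the CONGEST model by $O(\log nW)$ successive calls to an approximation algorithm. We show that there are networks on which this dependence on $W$ cannot be improved much, by any method.

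Our networks have $n$ nodes and diameter $D$, and they become planar when two nodes are deleted. If the nodes know the topology, each call takes $\tilde O(D)$ rounds, so exact SSSP takes $\tilde O(D\log W)$ rounds. We prove that for every $\epsilon>0$ there is a $\delta>0$ with the following property. If $W\ge n^2$, and if $D$, $\log W$ and the bandwidth are at most $n^\delta$, then on a suitable such network every randomized algorithm for exact distances needs $\Omega(D\,(\log W/\log n)^{1-\epsilon})$ rounds. This holds even when a message is longer than an edge weight. If the three parameters are at most $2^{(\log n)^{1/3}}$, the $\epsilon$ can be dropped and $\tilde\Theta(D\log W)$ is tight.

In particular, there are $K_7$-minor-free networks of diameter at most $3$ on which exact SSSP takes polylogarithmically many rounds for polynomially bounded weights, but $n^{\Omega(1)}$ rounds for large weights. These results concern particular networks. They do not raise the worst-case lower bound of $\tilde\Omega(\sqrt n+D)$.
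\end{abstract}

\section{Introduction}

This paper studies how the size of the edge weights affects the complexity of single-source shortest paths (SSSP) in the CONGEST model. In this model, the $n$ nodes of a network of unweighted diameter $D$ exchange messages of bounded size in synchronous rounds. The edges carry integer weights between $0$ and $W$, and each node has to learn its distance from a given source.

In the worst case the problem requires $\tilde\Omega(\sqrt n+D)$ rounds,\footnote{The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polylogarithmic in $n$. They never hide a dependence on $W$.} even if approximate distances suffice~\cite{PR00,DHK12}. Elkin~\cite{Elk17} gave the first exact algorithm with sublinearly many rounds. Its running time does not depend on $W$, provided that a message can hold a weight. The faster algorithms that followed use \emph{scaling}~\cite{Gab85}, and their running times grow linearly with $\log W$. These include the algorithms of Ghaffari and Li~\cite{GL18} and those of Forster and Nanongkai~\cite{FN18}, which take $\tilde O(\sqrt{nD}\log W)$ and $\tilde O((\sqrt n D^{1/4}+n^{3/5}+D)\log W)$ rounds.

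Forster and Nanongkai build on a reduction of Klein and Subramanian~\cite{KS97}. It computes exact distances with $O(\log nW)$ successive calls to an \emph{auxiliary algorithm}, which has to return approximate distances that satisfy the triangle inequality on every edge. Reductions of this kind also underlie the later improvements~\cite{CM20,CF23,RHM23}, which reach $\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$ rounds for polynomially bounded weights. Bernstein and Nanongkai~\cite{BN19} asked whether scaling, and with it the dependence on $W$, can be avoided. The most direct way to achieve this would be a reduction from exact to approximate distances whose overhead does not depend on $W$.

\subsection{Our Results}

We show that no such reduction exists if it has to run on the given network. More strongly, the factor $\log W$ is almost optimal.

We work with \emph{two-hub networks}, which consist of a planar graph and two further nodes (see Section~\ref{sec:notation}). Our main result is Theorem~\ref{thm:main}. For every $\epsilon>0$ it gives a $\delta>0$ such that the following holds when $W\ge n^2$ and when $D$, $\log W$ and the bandwidth are at most $n^\delta$. There is a two-hub network of diameter $\Theta(D)$ on which exact distances require
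\[
\Omega\left(D\cdot\left(\frac{\log W}{\log n}\right)^{1-\epsilon}\right)
\]
rounds. If $D$, $\log W$ and the bandwidth are at most $2^{(\log n)^{1/3}}$, the bound becomes $\Omega(D\log W/\log n)$.

The lower bound is unconditional. It applies to randomized algorithms that know the topology, and the hard inputs are undirected. It is not caused by the time needed to transmit long numbers: a message may be longer than a weight, and the only required output is one bit, telling whether a single distance exceeds a threshold. We know of no earlier lower bound showing that large weights make SSSP harder once a weight fits into a message.

\paragraph{Additional Results.}
On every two-hub network whose topology is known to the nodes, the auxiliary algorithm can be implemented in $\tilde O(D)$ rounds (Theorem~\ref{thm:upper}). Scaling therefore solves exact SSSP in $\tilde O(D\log W)$ rounds, which almost matches the lower bound. At diameter $3$ this gives an exponential gap. Polynomially bounded weights take polylogarithmically many rounds, whereas weights with $n^\delta$ bits take $n^{\Omega(1)}$ rounds, even with messages of $n^\delta$ bits.

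The number of calls is close to optimal for small weights as well. For $W=n$, consider any reduction to the auxiliary problem that runs on the given network with $O(\log n)$-bit messages. The number of its calls plus the number of its other rounds must be $\Omega(\log n/(\log\log n)^3)$ on some network of diameter at most $3$ (Theorem~\ref{thm:calls}).

\paragraph{Scope.}
Our lower bounds are smaller than $\sqrt n$. They therefore do not decide whether the worst-case bounds of~\cite{FN18}, as functions of $n$ and $D$ alone, can be attained for arbitrary weights. They show that this cannot be done by a reduction that preserves the running time network by network. They also rule out $\poly(D,\log n)$ rounds for arbitrary weights on $K_7$-minor-free networks.

\subsection{Further Related Work}

On planar networks, Li and Parter~\cite{LP19} compute exact distances in $\tilde O(D^2)$ rounds, using separators rather than scaling. A preprint of Senge~\cite{Sen26} obtains $\tilde O(D)$ rounds for polynomially bounded weights by scaling, assuming a construction of approximate distance labels. On minor-free networks, undirected distances can be approximated in $\tilde O(D)$ rounds~\cite{RGH22}.

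Trade-offs between rounds and communication for shortest paths have mostly been studied for streaming algorithms. With near-linear space, $\Omega(\log n/\log\log n)$ passes are necessary~\cite{GO16,AHS25}; see~\cite{HLMT26} for recent upper bounds. Closest in spirit to our result is the work of Assadi, Chen and Khanna~\cite{ACK19}, who use exponentially large capacities to prove a polynomial pass lower bound for minimum $s$-$t$ cut. It is also known that some systems of shortest paths can only be realized by exponentially large weights~\cite{BBW24,WW26}. Those results limit reweighting, but do not bound the number of rounds.

\subsection{Overview of Techniques}

We let two players, Alice and Bob, each simulate one side of the network. Each side is planar apart from one hub, so its \emph{approximate} distances can be summarized with polylogarithmically many bits per link of the cut~\cite{Tho04}. This makes the auxiliary problem easy. For exact distances, the players could simulate Dijkstra's algorithm and send only a constant number of distances per link of the cut. The lower bound must therefore show that they need either many rounds or much more communication than that.

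Our hard function is an iterated address function with branching factor $K$. An input of level $j$ consists of $K$ \emph{selector blocks} and $K$ classes of $K$ \emph{data blocks}, all of level $j-1$. The selectors determine one class, and the value is the OR of the data blocks in this class. Evaluating first the selectors and then the chosen class takes $2^j$ rounds and $(2K)^j$ queries. We prove that, for large $K$, an algorithm with noticeably fewer rounds needs many more queries. The proof is a hybrid argument in which the price of a query depends on its round. The lifting theorem of Chattopadhyay et al.~\cite{CFK21} transfers this bound to communication protocols.

We then express the function as a shortest path problem in a planar graph whose cut has size only about $O(K)^j$, although the function has more than $K^{2j}$ variables. To this end we draw the $K$ classes on top of each other, each with its own slope, and make every crossing a node. Two copies of the selectors, one on each side, prescribe a slope. A convex cost then makes it unprofitable to change class at a crossing. This cost must outweigh the weights in the data blocks, and the selectors must in turn outweigh this cost. So each level roughly squares the largest weight. After $j$ levels we have $\log W\approx 2^j\log n$, which matches the $2^j$ rounds.

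Several ingredients come from earlier work. Superimposing many instances and selecting one of them by a hidden index is the idea behind the streaming lower bounds of Assadi and Raz~\cite{AR20} and Chen et al.~\cite{CKP21}. A recursion that places a middle part between two outer copies appears in the lower bounds for parametric shortest paths of Carstensen~\cite{Car83} and of Mulmuley and Shah~\cite{MS01}. Gajjar and Radhakrishnan~\cite{GR19} made that construction planar by using quadratic weights and turning crossings into nodes, and we use the same device.

\subsection{Organization}

Section~\ref{sec:prelim} contains the definitions and the three results that we use from the literature. Section~\ref{sec:drawing} describes the hard instance geometrically, without reference to a model of computation. Section~\ref{sec:comm} proves the two-party lower bound, and Section~\ref{sec:congest} derives the main theorem. Section~\ref{sec:additional} gives the upper bound and the bound on the number of calls.

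\section{Preliminaries}\label{sec:prelim}

\subsection{CONGEST Model and Problem Formulation}

A network is a connected undirected graph $N$ with $n$ nodes and diameter $D$, whose edges we call \emph{links}. In every round, each node may send a message of at most $B$ bits over each of its links. Local computation is free. The usual bandwidth is $B=\Theta(\log n)$, but we treat $B$ as a parameter. Throughout, the nodes know $N$ (including all identifiers) and $W$, and they have shared random bits. These assumptions strengthen the lower bounds. Our upper bound uses the knowledge of $N$.

The input is a directed graph $G$ on the nodes of $N$, with a source $s$ and weights $w(u,v)\in\{0,\dots,W\}$. Every edge of $G$ runs along a link, and its weight is initially known to its two endpoints. In the SSSP problem, every node $v$ has to output the distance $d_G(s,v)$. Our lower bounds hold for an easier problem: $G$ is the undirected graph $N$ itself, and one fixed node $t$ has to decide whether $d_G(s,t)$ is at most a fixed threshold.

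A randomized algorithm must stop within the stated number of rounds and be correct with probability at least $2/3$. By Markov's inequality, our lower bounds also hold for the expected running time of Las Vegas algorithms, up to a factor of $3$.

\subsection{Notation and Terminology}\label{sec:notation}

Logarithms without a subscript are binary, and $[K]:=\{0,\dots,K-1\}$.

\paragraph{Two-Hub Networks.}
A \emph{two-hub network} with bridge length $\ell\ge1$ consists of two disjoint node sets $V_1$ and $V_2$ (the \emph{sides}), two further nodes $h_1$ and $h_2$ (the \emph{hubs}), and pairwise node-disjoint paths with $\ell$ links each (the \emph{bridges}). We require the following.
\begin{itemize}[itemsep=0pt]
\item One bridge joins $h_1$ to $h_2$, and every other bridge joins a node of $V_1$ to a node of $V_2$. The interior nodes of the bridges are neither hubs nor nodes of a side.
\item The hub $h_1$ is adjacent to all of $V_1$, and $h_2$ is adjacent to all of $V_2$.
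\item Every remaining link has both endpoints in the same side.
\item Deleting the hubs leaves a planar graph.
\end{itemize}
By the last property, the network has no $K_7$ minor. The hubs are at distance $\ell$, and every node is within distance $\lfloor\ell/2\rfloor+1$ of a hub. Hence $\ell\le D\le2\ell+2$, and $D\le3$ if $\ell=1$.

\paragraph{The Iterated Address Function.}
Fix an integer $K\ge2$. We define a partial Boolean function $f_j$ on $m_j:=(K+K^2)^j$ variables. An input of level $0$ is a single bit $z$. It is always \emph{valid}, and $f_0(z):=z$.

An input $z$ of level $j\ge1$ consists of \emph{selector blocks} $z^a$ for $a\in[K]$ and \emph{data blocks} $z^{a,i}$ for $a,i\in[K]$, each an input of level $j-1$. We call $a$ the \emph{class} of $z^{a,i}$. The input is valid if all its blocks are valid and exactly one $a$ satisfies $f_{j-1}(z^a)=1$. This $a$ is the \emph{address} of $z$, and
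\[
f_j(z):=\bigvee_{i\in[K]}f_{j-1}(z^{a,i}).
\]

The two-party version has a further parameter $b$. For each variable $v$, Alice holds $\xi_v\in\{0,1\}^b$ and Bob holds $\eta_v\in\{0,1\}^b$. These define $z_v:=\IP(\xi_v,\eta_v)$, the inner product modulo $2$. We call $(\xi,\eta)$ valid if $z$ is valid, and then we set $F_j(\xi,\eta):=f_j(z)$. Protocols use public coins, and the last bit sent is the output.

\subsection{Toolkit}

\subsubsection{Scaling}

An \emph{auxiliary algorithm} computes integer estimates $\hat d(s,\cdot)$ such that
\begin{align}
\tfrac12\, d_G(s,v)\le \hat d(s,v)&\le d_G(s,v) &&\text{for every node $v$,}\label{eq:approx}\\
\hat d(s,v)&\le \hat d(s,u)+w(u,v) &&\text{for every edge $(u,v)$.}\label{eq:dom}
\end{align}
Unreachable nodes receive the estimate $\infty$.

\begin{theorem}[\cite{KS97}; {\cite[Theorem~2.1]{FN18}}]\label{thm:scaling}
In the CONGEST model, exact SSSP with weights in $\{0,\dots,W\}$ can be solved with $O(\log nW)$ calls to an auxiliary algorithm and $\tilde O(D\log W)$ further rounds. Each call is made on the same network, for a directed graph with non-negative integer weights bounded by $O(n)$.
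\end{theorem}

\subsubsection{Distance Labels for Planar Graphs}

\begin{theorem}[\cite{Tho04}]\label{thm:labels}
Let $H$ be a planar directed graph with at most $n$ nodes and non-negative integer weights bounded by $\poly(n)$. Its nodes can be given labels of $O(\log^3n)$ bits such that, for all nodes $u$ and $v$, the two labels determine a value between $d_H(u,v)$ and $2d_H(u,v)$.
\end{theorem}

\subsubsection{Round-Preserving Lifting}

An \emph{$r$-round query algorithm}, or randomized parallel decision tree of depth $r$, reads a possibly empty set of variables in each of $r$ rounds. This set may depend on the algorithm's random bits and on the answers from earlier rounds. Its behavior is defined for every sequence of answers. We use the following theorem in the special case of the inner product, whose discrepancy is at most $2^{-b/2}$.

\begin{theorem}[{\cite[Theorem~5.1]{CFK21}}]\label{thm:lifting}
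There is a constant $c_0$ such that the following holds for all $m\ge2$ and $b\ge c_0\log m$. Let $\Pi$ be a public-coin protocol on inputs $\xi,\eta\in(\{0,1\}^b)^m$ with at most $r$ messages and at most $C\le2bm$ bits of communication. Then there is an $r$-round query algorithm with $O(C/b+1)$ queries that, on every $z\in\{0,1\}^m$, outputs a random transcript. The distribution of this transcript is within statistical distance $2^{-\Omega(b)}$ of that of $\Pi$ on a uniformly random input satisfying $\IP(\xi_v,\eta_v)=z_v$ for all $v$.
\end{theorem}

We fix $c_0$ large enough for this distance to be at most $1/15$.

\section{Schematic Hard Instance}\label{sec:drawing}

In this section we express $F_j$ as a shortest path problem in the plane. For now we allow negative costs and consider only paths that move from left to right. Section~\ref{sec:congest} removes both features.

A \emph{drawing} of width $\Theta$ is a finite set of non-vertical line segments with integer endpoints and integer slopes, any two of which share at most one point. Each segment has a real number as its \emph{rate}. A \emph{route} is a curve from $s=(0,0)$ to $t=(\Theta,0)$ that stays in the union of the segments and along which $x$ increases. It may switch segments wherever they meet. We require every segment to be part of some route. The \emph{cost} of a route is the integral of the rate with respect to $x$. A \emph{strip} is a region $k<x<k+1$ with $k$ an integer.

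If all slopes are at most $U$ in absolute value, then two facts follow.
\begin{enumerate}[label=(D\arabic*),itemsep=0pt]
\item\label{d:height} Every point of the drawing satisfies $|y|\le U\Theta$. The only points with $x=0$ or $x=\Theta$ are $s$ and $t$.
\item\label{d:gap} Call a point of the drawing a \emph{breakpoint} if its $x$-coordinate is an integer or if it lies on two segments. All lines involved have integer slopes and intercepts, so the $x$-coordinate of a breakpoint is a fraction with denominator at most $2U$. Two distinct such coordinates differ by at least $1/(4U^2)$.
\end{enumerate}

\begin{lemma}[Main Lemma]\label{lem:main}
Let $K\ge2$, $b\ge1$ and $j\ge0$, and set
\[
\Theta_j:=9^j(2b+1),\qquad U_j:=(6K)^j\cdot 2b,\qquad Z_j:=U_j\Theta_j .
\]
There is an integer $1\le\rho_j\le Z_j^{4(2^j-1)}$ and, for every input $(\xi,\eta)$ of level $j$, a drawing of width $\Theta_j$ with the following properties.
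\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item All slopes are at most $U_j$, and all rates at most $\rho_j$, in absolute value.
\item The segments do not depend on the input. Every strip has a fixed \emph{owner}, Alice or Bob, and the rates of the segments that meet it depend only on the owner's input.
\item If the input is valid, then the minimum cost of a route is $0$ when $F_j(\xi,\eta)=1$, and at least $1$ when $F_j(\xi,\eta)=0$.
\end{enumerate}
\end{lemma}

The proof is by induction on $j$.

\paragraph{Level $0$.}
Write the two input strings as $\xi(1),\dots,\xi(b)$ and $\eta(1),\dots,\eta(b)$. For all $1\le k\le b$, $c\in[k]$ and $u\in\{0,1\}$, the drawing contains
\begin{itemize}[itemsep=0pt]
\item the segment from $(2k-2,2c)$ to $(2k-1,2c+u)$, with rate $0$ if $u=\xi(k)$ and rate $1$ otherwise;
\item the segment from $(2k-1,2c)$ to $(2k,2c)$, with rate $0$;
\item the segment from $(2k-1,2c+1)$ to $(2k,2c+2u)$, with rate $0$ if $u=\eta(k)$ and rate $1$ otherwise.
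\end{itemize}
For $0\le c\le b$ it also contains the segment from $(2b,2c)$ to $(2b+1,0)$, with rate $0$ if $c$ is odd and rate $1$ otherwise.

These segments meet only at their endpoints, so every route has a non-negative integer cost. There is exactly one way to reach $x=2b$ at cost $0$, and it ends at height $2\sum_k\xi(k)\eta(k)$. Hence Lemma~\ref{lem:main} holds for $j=0$ with $\rho_0=1$.

\paragraph{Level $j\ge1$.}
Abbreviate $\Theta:=\Theta_{j-1}$, $U:=U_{j-1}$ and $\rho:=\rho_{j-1}$, and set
\[
\mu:=24\,U_j^2\,\Theta\rho,\qquad \nu:=29\,\mu K^2\Theta,\qquad \rho_j:=\nu\rho .
\]
We use the \emph{coarse coordinates} $\pt xy:=(\Theta x,\,3U\Theta y)$. The \emph{coarse slope} $\varphi$ of a segment is its slope divided by $3U$. A \emph{copy} of a block from $\pt xy$ to $\pt{x+1}{y+a}$ is the image of the block's drawing under the map
\[
(x',y')\mapsto \pt xy+(x',\,y'+3Uax').
\]
Each of its segments has an \emph{inherited rate}, namely the rate of the original segment. The map preserves horizontal extents, so it preserves costs with respect to the inherited rates. Every segment of the copy has $|\varphi-a|\le1/3$. By~\ref{d:height}, the copy stays within coarse vertical distance $1/3$ of the straight line between its ends.

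The drawing of level $j$ consists of nine stages, each of width $\Theta$ (see Figure~\ref{fig:stages}). In the following list, $a$ and $i$ range over $[K]$, and $i'$ ranges over $[2K-1]$.
\begin{enumerate}[align=left,label=\textbf{Stage \arabic*.},itemsep=2pt]
\item Segments from $\pt00$ to $\pt1{-a}$ with rate $-\mu a^2$.
\item A copy of selector block $a$ from $\pt1{-a}$ to $\pt2{-a}$, with the inherited rates multiplied by $\nu$.
\item Segments from $\pt2{-a}$ to $\pt3i$ with rate $\mu(i+a)^2$.
\item Segments from $\pt3i$ to $\pt4i$ with rate $-\mu i^2$.
\item A copy of data block $(a,i)$ from $\pt4i$ to $\pt5{i+a}$. The rate of a segment of coarse slope $\varphi$ in this copy is its inherited rate plus the \emph{surcharge} $\mu(2a\varphi-a^2)$.
\item Segments from $\pt5{i'}$ to $\pt6{i'}$ with rate $-\mu\,i'^2$.
\item Segments from $\pt6{i'}$ to $\pt7a$ with rate $\mu(i'-a)^2$.
\item A second copy of selector block $a$, from $\pt7a$ to $\pt8a$, with the inherited rates multiplied by $\nu$.
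\item Segments from $\pt8a$ to $\pt90$ with rate $0$.
\end{enumerate}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.4cm,y=0.5cm]
\foreach \a in {0,1,2}{
  \draw (0,0)--(1,-\a);
  \draw[line width=3pt,gray] (1,-\a)--(2,-\a);
  \draw (3,\a)--(4,\a);
  \draw[line width=3pt,gray] (7,\a)--(8,\a);
  \draw (8,\a)--(9,0);
  \foreach \q in {0,1,2}{
    \draw (2,-\a)--(3,\q);
    \draw[line width=3pt,gray] (4,\q)--(5,{\q+\a});
  }
  \foreach \q in {0,...,4}{\draw (6,\q)--(7,\a);}
}
\foreach \q in {0,...,4}{\draw (5,\q)--(6,\q);}
\foreach \q in {1,...,9}{\node at ({\q-0.5},-3) {\small\q};}
\node[left] at (0,0) {$s$};
\node[right] at (9,0) {$t$};
\end{tikzpicture}
\caption{The nine stages for $K=3$. Thick lines stand for copies of level $j-1$. The $K^2$ copies in Stage~5 cross each other and occupy a coarse height of only $O(K)$.}
\label{fig:stages}
\end{figure}

We first check the structural properties and then determine the minimum cost. Both proofs use the fact that parallel copies within a stage are disjoint, since their coarse vertical offsets are at least $1$.

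\begin{lemma}\label{lem:structure}
The nine stages form a drawing of width $\Theta_j$ that satisfies (a) and (b).
\end{lemma}

\begin{proof}
All endpoints and slopes are integers, and every segment is part of a route. Copies of different classes in Stage~5 have disjoint ranges of slopes, and the other copies within a stage are disjoint. Hence no two segments overlap in more than a point. Coarse slopes are at most $2K$ in absolute value, so slopes are at most $6KU=U_j$.

A surcharge has absolute value at most $\mu(a^2+2a/3)\le\mu K^2$, and $\rho\le\mu$. Together with the list above, this gives
\begin{equation}\label{eq:rates}
|\text{rate}|\le4\mu K^2\qquad\text{outside Stages 2 and 8.}
\end{equation}
All rates are therefore bounded by $\nu\rho=\rho_j$. As $Z_j\ge3K$, the induction hypothesis yields
\[
\rho_j=696\,K^2U_j^2\Theta^2\rho^2\le9K^2Z_j^2\rho^2\le Z_j^4\rho^2\le Z_j^{4(2^j-1)}.
\]

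All copies within a stage have the same horizontal position, so their strips are aligned and keep their owners. The rates in the other six stages do not depend on the input, and we give those strips to Alice.
\end{proof}

\begin{lemma}\label{lem:cost}
The drawing satisfies (c).
\end{lemma}

\begin{proof}
Let the input be valid with address $a$, and consider any route. It traverses exactly one copy in Stage~2 and one in Stage~8. By induction, both contribute a non-negative cost. If one of them is not a copy of selector block $a$, then it contributes at least $\nu$. By~\eqref{eq:rates}, the route then costs at least
\[
\nu-7\Theta\cdot4\mu K^2=\mu K^2\Theta\ge1 .
\]
So assume that the route uses selector block $a$ both times, and let it pass through $\pt4i$ and $\pt5{i'}$.

In Stages~3 and~7, every segment has rate $\mu\varphi^2$. By the Cauchy--Schwarz inequality, the route pays at least $\mu\Theta(i+a)^2$ in Stage~3 and at least $\mu\Theta(i'-a)^2$ in Stage~7. Equality holds if it follows a single segment in each. Its total cost in Stages 1, 3, 4, 6, 7 and 9 is thus at least
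\begin{equation}\label{eq:outer}
\mu\Theta\left(-a^2+(i+a)^2-i^2-i'^2+(i'-a)^2\right)=-\mu\Theta\left(2a(i'-i)-a^2\right).
\end{equation}

In Stage~5, let $\varphi(x)$ and $a'(x)$ be the coarse slope and the class of the segment that the route uses at $x$. We have
\[
\int\varphi\,dx=\Theta(i'-i)\qquad\text{and}\qquad 2a'\varphi-a'^2=(2a\varphi-a^2)+(\varphi-a)^2-(\varphi-a')^2 .
\]
The surcharges therefore add up to
\begin{equation}\label{eq:surcharge}
\mu\Theta\left(2a(i'-i)-a^2\right)+\mu\int\left((\varphi-a)^2-(\varphi-a')^2\right)dx .
\end{equation}
The first term cancels~\eqref{eq:outer}. The integrand is $0$ where $a'=a$, and it is at least $\frac49-\frac19=\frac13$ elsewhere. Let $X$ be the horizontal extent over which $a'\ne a$, and let $I$ be the cost of the route in Stage~5 with respect to the inherited rates. We have shown that the route costs at least $I+\mu X/3$.

If $X>0$, then $X\ge1/(4U_j^2)$ by~\ref{d:gap}. Since $I\ge-\Theta\rho$, the cost is at least $-\Theta\rho+2\Theta\rho\ge1$. If $X=0$, then the route stays in the copy of data block $(a,i)$, because the copies of class $a$ are disjoint. By induction $I\ge0$, and $I\ge1$ if this block has value $0$. Hence no route has negative cost, and every route costs at least $1$ if $F_j=0$.

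If $F_j=1$, choose $i$ such that data block $(a,i)$ has value $1$. Cross its copy and both copies of selector block $a$ at inherited cost $0$, and follow single segments in the other stages. Then~\eqref{eq:outer} is attained and the integral in~\eqref{eq:surcharge} vanishes, so the total cost is $0$.
\end{proof}

Lemmas~\ref{lem:structure} and~\ref{lem:cost} complete the proof of Lemma~\ref{lem:main}.

\section{Lower Bound in the Two-Party Model}\label{sec:comm}

We now show that $F_j$ is hard for protocols with few messages. Throughout this section, $\sigma\ge2$ and $p\ge1$ are integers, and
\[
K:=\sigma^p,\qquad\lambda:=2-1/\sigma .
\]

\begin{theorem}\label{thm:comm}
There is an absolute constant $c_1>0$ such that the following holds for all $j\ge1$ and $b\ge c_0\log m_j$. Every protocol with at most $r$ messages that computes $F_j$ on valid inputs with error at most $1/3$ has worst-case communication at least $c_1(K/4)^j(\lambda^j/r)^p$.
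\end{theorem}

We first prove the corresponding bound for query algorithms. We define a distribution $\mathcal D_j$ on pairs $(z,\kappa)$, where $z$ is an input of level $j$ and $\kappa$ is one of its variables, called the \emph{key}. At level $0$, the input is $z=0$ and the key is its only variable. At level $j\ge1$ we proceed as follows, making all choices independently.
\begin{enumerate}[align=left,label=\textbf{Step \arabic*.},itemsep=2pt]
\item For each of the $K+K^2$ blocks, draw an input and a key from $\mathcal D_{j-1}$. Call the keys $\kappa^a$ and $\kappa^{a,i}$, and let $z^\circ$ be the concatenation of the inputs.
\item Draw $\alpha$ and $\iota$ uniformly from $[K]$.
\item Obtain $z$ from $z^\circ$ by setting the variable $\kappa^\alpha$ to $1$, and let $\kappa:=\kappa^{\alpha,\iota}$.
\end{enumerate}
Let $z^+$ be $z$ with the variable $\kappa$ set to $1$. By induction on $j$, both $z$ and $z^+$ are valid, $f_j(z)=0$ and $f_j(z^+)=1$. An algorithm for $f_j$ must therefore find the key with constant probability. The next lemma bounds this probability in terms of a price that is paid for each query and may vary between rounds.

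\begin{lemma}\label{lem:prices}
Let $j\ge0$, and let $u_1,\dots,u_r>0$ satisfy $\sum_\tau u_\tau\le\lambda^j$. Draw $(z,\kappa)$ from $\mathcal D_j$ and run an $r$-round query algorithm $\mathcal A$ on $z$. Let $q_\tau$ be the number of queries in round $\tau$, and define the \emph{price} of the run as
\[
P:=\left(\frac4K\right)^j\sum_{\tau=1}^r\frac{q_\tau}{u_\tau^p}.
\]
Then $\Pr[\mathcal A\text{ queries }\kappa]\le\E[P]$.
\end{lemma}

\begin{proof}
We use induction on $j$. If $j=0$, then $u_\tau\le1$ for all $\tau$, so every query has price at least $1$ and the claim holds.

Let $j\ge1$. Let $\mathcal A'$ behave like $\mathcal A$, except that it halts just before a round that would raise the price above $2$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr[\mathcal A\text{ queries }\kappa]\le\Pr[\mathcal A'\text{ queries }\kappa]+\tfrac12\E[P].
\end{equation}

Let $\tau_0\in\{0,\dots,r\}$ be maximal with $u_1+\dots+u_{\tau_0}\le\lambda^{j-1}$. Set $u'_\tau:=u_\tau/\sigma$ for $\tau\le\tau_0+1$, and $u'_\tau:=u_\tau$ for all later rounds. We claim that $\sum_\tau u'_\tau\le\lambda^{j-1}$. This is clear if $\tau_0=r$. Otherwise, the maximality of $\tau_0$ gives
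\[
\sum_\tau u'_\tau=\sum_\tau u_\tau-(\lambda-1)\sum_{\tau\le\tau_0+1}u_\tau\le\lambda^j-(\lambda-1)\lambda^{j-1}=\lambda^{j-1}.
\]

We compare the real run of $\mathcal A'$ with a \emph{delayed run} that uses the same random bits. In the delayed run, the queries of the first $\tau_0$ rounds are answered according to $z^\circ$, and later queries according to $z$. Its queries in the first $\tau_0+1$ rounds do not depend on $\alpha$, and none of its queries depend on $\iota$.

Let $\mathcal E$ be the event that the delayed run queries $\kappa^\alpha$ within the first $\tau_0$ rounds. Outside $\mathcal E$, the two runs coincide. Let $q^a_\tau$ and $q^{a,i}_\tau$ count the queries of the delayed run to the respective blocks in round $\tau$. Split the price of the delayed run as $Y=Y_{\mathrm{sel}}+Y_{\mathrm{dat}}$, according to whether a query goes to a selector block or a data block. As $Y\le2$ always holds,
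\begin{equation}\label{eq:delayed}
\E[Y]\le\E[P]+2\Pr[\mathcal E].
\end{equation}

\emph{The selector blocks.}
Fix $a$. The first $\tau_0$ rounds of the delayed run form a query algorithm for selector block $a$ of $z^\circ$, which samples the other blocks by itself. We apply the induction hypothesis to it with $u_1,\dots,u_{\tau_0}$. Since $\alpha$ is independent of these rounds and of all keys drawn in Step~1, averaging over $a$ gives
\begin{equation}\label{eq:sel}
\Pr[\mathcal E]\le\frac1K\sum_a\left(\frac4K\right)^{j-1}\sum_{\tau\le\tau_0}\frac{\E[q^a_\tau]}{u_\tau^p}\le\tfrac14\E[Y_{\mathrm{sel}}].
\end{equation}

\emph{The data blocks.}
Fix $a$ and $i$. Conditioned on $\alpha=a$, the delayed run is a query algorithm for data block $(a,i)$, which samples the other blocks and their keys by itself. The block $(a,i)$ and its key are still distributed according to $\mathcal D_{j-1}$. The induction hypothesis with $u'_1,\dots,u'_r$ gives
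\[
\Pr[\text{the delayed run queries }\kappa^{a,i}\mid\alpha=a]\le\left(\frac4K\right)^{j-1}\sum_\tau\frac{\E[q^{a,i}_\tau\mid\alpha=a]}{(u'_\tau)^p}.
\]
Each summand is at most $K\,\E[q^{a,i}_\tau]/u_\tau^p$. For $\tau\le\tau_0+1$, this is because the conditioning has no effect and $(u'_\tau)^p=u_\tau^p/K$. For later rounds, it is because $\Pr[\alpha=a]=1/K$ and $u'_\tau=u_\tau$. Averaging over the $K^2$ values of $(\alpha,\iota)$, we obtain
\begin{equation}\label{eq:dat}
\Pr[\text{the delayed run queries }\kappa]\le\frac1K\left(\frac4K\right)^{j-1}\sum_{a,i}\sum_\tau\frac{\E[q^{a,i}_\tau]}{u_\tau^p}=\tfrac14\E[Y_{\mathrm{dat}}].
\end{equation}

By \eqref{eq:delayed} and~\eqref{eq:sel} we have $\E[Y]\le\E[P]+\frac12\E[Y]$, and so $\E[Y]\le2\E[P]$. Now \eqref{eq:sel} and~\eqref{eq:dat} give
\[
\Pr[\mathcal A'\text{ queries }\kappa]\le\Pr[\mathcal E]+\Pr[\text{the delayed run queries }\kappa]\le\tfrac14\E[Y]\le\tfrac12\E[P].
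\]
Together with~\eqref{eq:markov}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Let the protocol communicate at most $C\ge1$ bits. Then $f_j$ has an $r$-round query algorithm with at most $Q=O(C)$ queries and error at most $\frac13+\frac1{15}=\frac25$ on valid inputs. For $C\le2bm_j$ this follows from Theorem~\ref{thm:lifting}. For larger $C$ the algorithm can read all variables.

Draw $(z,\kappa)$ from $\mathcal D_j$. With the same random bits, the runs on $z$ and $z^+$ agree unless the run on $z$ queries $\kappa$. So this happens with probability at least $\frac35-\frac25=\frac15$. Lemma~\ref{lem:prices} with $u_\tau=\lambda^j/r$ for all $\tau$ now yields $\frac15\le(4/K)^j\,Q\,(r/\lambda^j)^p$.
\end{proof}

\section{Lower Bound in the CONGEST Model}\label{sec:congest}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
There is a constant $n_0$ such that the following holds for all $n\ge n_0$ and $0<\delta\le1/200$. Let $\ell$, $B$ and $W$ be positive integers with $W\ge n^2$ and $\ell,B,\log W\le n^\delta$. Then there is an $n$-node two-hub network with bridge length $\ell$, with nodes $s$ and $t$ and a threshold $\Delta$, that has the following property. Every randomized algorithm with bandwidth $B$ in which $t$ decides whether $d_G(s,t)\le\Delta$, for undirected weights in $\{0,\dots,W\}$, needs at least
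\[
\frac{\ell}{10}\left(\frac{\log W}{\log n}\right)^{1-400\,\delta\log(1/\delta)}
\]
rounds.
\end{theorem}

We first turn the drawing into a network and then let two players simulate this network.

\subsection{From Drawings to Networks}

\begin{lemma}\label{lem:network}
Let $K\ge2$ and $b,j,\ell\ge1$, and suppose that $n\ge Z_j^5\ell$ and $W\ge Z_j^{6\cdot2^j}$. Then there is an $n$-node two-hub network with at most $54b^3(486K)^j$ bridges of length $\ell$, with nodes $s,t\in V_1$ and a threshold $\Delta$. Moreover, each input $(\xi,\eta)$ of level $j$ defines weights in $\{0,\dots,W\}$ on the links such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the weights inside $V_1$ depend only on $\xi$, those inside $V_2$ depend only on $\eta$, and all other weights are fixed;
\item for valid inputs, $d_G(s,t)\le\Delta$ holds if and only if $F_j(\xi,\eta)=1$.
\end{enumerate}
\end{lemma}

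\begin{proof}
Take the drawing of Lemma~\ref{lem:main} and write $\Theta,U,Z,\rho$ for $\Theta_j,U_j,Z_j,\rho_j$. Note that $Z\ge648$. Let $H$ be the undirected plane graph whose nodes are the breakpoints and whose edges are the pieces of segments between consecutive breakpoints.

Cutting the segments at integer $x$-coordinates gives at most $\Theta(2Z+1)(2U+1)\le9Z^2$ pieces, by~\ref{d:height}. Any two of them meet at most once. Hence $H$ has at most $M:=81Z^4$ edges and, being connected, at most $M+1$ nodes.

\emph{Weights.}
Set $\Lambda:=5U^2\Theta\rho$. Define the \emph{length} of an edge as its horizontal extent multiplied by the sum of $\Lambda$ and its rate. The length of a route is then $\Lambda\Theta$ plus its cost. Any other $s$-$t$ path traverses some edge from right to left. By~\ref{d:gap}, its edges have total horizontal extent at least $\Theta+1/(2U^2)$. Its length is therefore at least
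\[
(\Lambda-\rho)\left(\Theta+\frac1{2U^2}\right)\ge\Lambda\Theta-\rho\Theta+2\rho\Theta\ge\Lambda\Theta+1 .
\]
So the minimum length is $\Lambda\Theta$ if $F_j=1$, and at least $\Lambda\Theta+1$ if $F_j=0$.

Let the weight of an edge be $2M$ times its length, rounded down, and set $\Delta:=2M\Lambda\Theta$. Rounding lowers the weight of a simple path by at most $M$, so (ii) holds in $H$. All weights lie between $0$ and $4M\Lambda\le\Delta$, and
\[
\Delta=810\,Z^6\rho<Z^{8}\cdot Z^{4(2^j-1)}\le Z^{6\cdot2^j}\le W .
\]

\emph{Topology.}
Consider a node of $H$ on the boundary between two strips with different owners. We split it into two nodes, one for its edges to the left and one for its edges to the right. We join these two nodes by a bridge whose links have weight $0$. Doing this for all such nodes preserves planarity and distances.

Let $V_1$ consist of the endpoints of the edges in Alice's strips, and $V_2$ of those in Bob's strips. Alice owns the first and the last strip, so $s,t\in V_1$. Add the hubs, their links to the sides, and the bridge between them. All these links get weight $W>\Delta$, so (ii) remains true. Property~(i) follows from Lemma~\ref{lem:main}(b).

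The number of bridges is at most
\[
(\Theta-1)(2Z+1)+1\le3\Theta Z\le54b^3(486K)^j .
\]
The number of nodes is at most $M+1+3\Theta Z(\ell+1)\le Z^5\ell$. We reach exactly $n$ nodes by adding nodes to $V_1$ that are adjacent only to $h_1$, again with weight $W$.
\end{proof}

\subsection{Simulation and Choice of Parameters}

\begin{lemma}\label{lem:simulation}
Let the network of Lemma~\ref{lem:network} have $\beta$ bridges. Suppose that $t$ can decide whether $d_G(s,t)\le\Delta$ in $T$ rounds with bandwidth $B$. Then $T\ge\ell$, and for some $r\le5T/\ell$ there is a protocol for $F_j$ with error at most $1/3$, with $r$ messages and at most $2r\ell\beta B$ bits.
\end{lemma}

\begin{proof}
If $T<\ell$, then the output of $t$ does not depend on $\eta$. But if every $\xi_v$ is non-zero, then Bob's input can produce any $z$. Hence $T\ge\ell$.

Alice simulates $V_1\cup\{h_1\}$, Bob simulates $V_2\cup\{h_2\}$, and both simulate the interior nodes of the bridges. They proceed in $g:=\lceil T/\ell\rceil$ phases of $\ell$ rounds. At the start of each phase, both know the states of all nodes they simulate. For the first phase this holds by~(i).

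The messages that a node sends during a phase are determined by the states, at the start of the phase, of the nodes within distance $\ell-1$. So Alice can compute all messages that her endpoints send into the bridges during the phase, and the same holds for Bob. They exchange these messages, using $B+1$ bits for each. Both can then simulate the interior nodes through the phase and update the states of their own nodes.

In the end Alice announces the output of $t$. The protocol has $r=2g+1\le5T/\ell$ messages and uses at most $2g\ell\beta(B+1)+1\le2r\ell\beta B$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
j:=\left\lfloor\log\frac{\log W}{\log n}\right\rfloor,\quad
\sigma:=\left\lceil\frac1\delta\right\rceil,\quad
p:=\left\lfloor\frac{\log n}{10\,j\log\sigma}\right\rfloor,\quad
K:=\sigma^p,\quad
b:=\lceil c_0\log n\rceil .
\]
We have $1\le j\le\delta\log n$. Since $10\,\delta\log\sigma\le1$ for $\delta\le1/200$, it follows that $p\ge1$, and hence $p\ge\log n/(20\,j\log\sigma)$.

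Furthermore $K^j\le n^{1/10}$, so $m_j\le K^{3j}\le n$ and $b\ge c_0\log m_j$. For large $n$,
\[
Z_j=(54K)^j\cdot2b(2b+1)\le n^{6\delta+1/10}\cdot6b^2\le n^{1/6}.
\]
Thus $Z_j^5\ell\le n$ and $Z_j^{6\cdot2^j}\le n^{2^j}\le W$, and we can use the network of Lemma~\ref{lem:network}.

Consider an algorithm with $T$ rounds, let $r$ be as in Lemma~\ref{lem:simulation}, and put $\epsilon:=400\,\delta\log(1/\delta)$. If $\epsilon\ge1$, the theorem follows from $T\ge\ell$, so assume $\epsilon<1$. We claim that $r\ge2^{(1-\epsilon)j}$. In proving this we may assume $r\le2^j$.

Theorem~\ref{thm:comm} and Lemma~\ref{lem:simulation} give
\[
c_1(K/4)^j(\lambda^j/r)^p\le2r\ell B\cdot54b^3(486K)^j .
\]
The factor $K^j$ cancels. We have $r\cdot1944^j\le2^{12j}\le n^{12\delta}$ and $\ell B\le n^{2\delta}$. For large $n$ we also have $108b^3/c_1\le\log^4n\le n^{4\delta}$, because $\log n\le\log W\le n^\delta$. Hence $(\lambda^j/r)^p\le n^{18\delta}$, and so
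\[
\log(\lambda^j/r)\le\frac{18\,\delta\log n}{p}\le360\,\delta j\log\sigma .
\]
The inequality $1-x/2\ge2^{-x}$ for $0\le x\le1$ shows that $\lambda\ge2^{1-1/\sigma}\ge2^{1-\delta}$. Therefore
\[
\log r\ge j\,(1-\delta-360\,\delta\log\sigma)\ge(1-\epsilon)j,
\]
which proves the claim. The theorem follows from $T\ge\ell r/5$ and $2^j\ge\frac12\log W/\log n$.
\end{proof}

\begin{corollary}\label{cor:ranges}
Let $n$ be sufficiently large and $W\ge n^2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every $\epsilon>0$ there is a $\delta>0$ such that, if $\ell,B,\log W\le n^\delta$, then exact SSSP needs $\Omega(D(\log W/\log n)^{1-\epsilon})$ rounds on some $n$-node two-hub network with bridge length $\ell$.
\item If $\ell,B,\log W\le2^{(\log n)^{1/3}}$, then it needs $\Omega(D\log W/\log n)$ rounds on some such network.
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $D\le4\ell$. For~(a), choose $\delta\le1/200$ with $400\,\delta\log(1/\delta)\le\epsilon$. For~(b), choose $\delta=(\log n)^{-2/3}$. Then $\delta\log(1/\delta)\cdot\log\log W=o(1)$, so the loss in the exponent costs only a constant factor.
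\end{proof}

Taking $\ell=1$ and $B=\log W=\lfloor n^\delta\rfloor$ in~(a) gives the lower bound of $n^{\Omega(1)}$ rounds for $K_7$-minor-free networks of diameter at most $3$.

\section{Additional Results}\label{sec:additional}

We first show that scaling almost attains the lower bound. We then apply the two bounds together to reductions.

\subsection{An Auxiliary Algorithm for Two-Hub Networks}

\begin{theorem}\label{thm:upper}
Let $B\ge\log n$, and consider a two-hub network whose topology is known to the nodes. For directed graphs with non-negative integer weights bounded by $\poly(n)$, there is a deterministic auxiliary algorithm with $O(D+(\log^3n)/B)$ rounds. Consequently, exact SSSP with weights in $\{0,\dots,W\}$, where $W\ge2$, can be solved in $\tilde O(D\log W)$ rounds.
\end{theorem}

\begin{proof}
Let $G_1$ be the subgraph of $G$ induced by $V_1\cup\{h_1\}$. The \emph{portals} are the endpoints of bridges that lie in $G_1$, together with $s$ if it lies in $G_1$. As in~\cite{KS97,FN18}, we ensure~\eqref{eq:dom} by computing exact distances in a supergraph of $G$.

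\begin{enumerate}[align=left,label=\textbf{Step \arabic*.},itemsep=3pt]
\item The hub $h_1$ learns $G_1$, and $h_2$ learns all other edges. Both learn $s$. The sides are planar, so the links inside them can be assigned to their endpoints with at most five links per node. Every node of a side reports the edges on its assigned links to its hub. The edges on each bridge are pipelined to $h_2$ along that bridge. This takes $O(\ell)$ rounds.

\item The hub $h_1$ computes the labels of Theorem~\ref{thm:labels} for $G[V_1]$. For each portal $x$, it sends to $h_2$ the distances $d_{G_1}(x,h_1)$ and $d_{G_1}(h_1,x)$ and, if $x\ne h_1$, the label of $x$. It uses the bridge that starts at $x$, or the bridge between the hubs if $x=s$. This takes $O(\ell+(\log^3n)/B)$ rounds. A path in $G_1$ either visits $h_1$ or stays in $V_1$. Hence $h_2$ can compute, for all portals $x$ and $y$, a value $\tilde d(x,y)$ with
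\[
d_{G_1}(x,y)\le\tilde d(x,y)\le2d_{G_1}(x,y).
\]

\item Let $G'$ be $G$ with an additional edge $(x,y)$ of weight $\lceil\tilde d(x,y)/2\rceil$ for all portals $x,y$ for which this value is finite. The hub $h_2$ computes $d_{G'}(s,v)$ for every portal $v$ and every node $v$ outside $G_1$. It does not need the edges of $G_1$ for this. Indeed, on a path from $s$ to such a node, every maximal subpath of edges of $G_1$ joins two portals. It can be replaced by an additional edge without increasing the weight.

\item The hub $h_2$ returns the distances of the portals to $h_1$ over the same bridges. For each node $v$ of $G_1$, the hub $h_1$ computes
\[
d_{G'}(s,v)=\min_{\text{portals }x}\left(d_{G'}(s,x)+d_{G_1}(x,v)\right).
\]
The hubs then deliver $\hat d(s,v):=d_{G'}(s,v)$ to every node $v$. This takes $O(\ell)$ rounds.
\end{enumerate}

As $G'$ contains $G$, the estimates satisfy~\eqref{eq:dom} and the upper bound in~\eqref{eq:approx}. Every additional edge $(x,y)$ has weight at least $\frac12d_G(x,y)$, which gives the lower bound in~\eqref{eq:approx}. The statement about exact SSSP follows from Theorem~\ref{thm:scaling}.
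\end{proof}

\subsection{The Number of Calls in a Reduction}

By a \emph{reduction} we mean a randomized CONGEST algorithm for exact SSSP that may call an auxiliary algorithm. The calls are made on the same network, for arbitrary sources and directed graphs with weights bounded by $\poly(n)$. The reduction must be correct for every auxiliary algorithm. Its \emph{length} is the number of its calls plus the number of its other rounds.

On a two-hub network with $\ell=1$ and $B\ge\log^3n$, each call can be answered in $O(1)$ rounds by Theorem~\ref{thm:upper}. For such $B$, the bounds of Corollary~\ref{cor:ranges} therefore apply to the length of every reduction. A padding argument gives a meaningful bound for polynomially bounded weights as well.

\begin{theorem}\label{thm:calls}
Let $n$ be sufficiently large and $\log n\le\log W\le2^{(\log n)^{1/3}}$. There is an $n$-node two-hub network of diameter at most $3$ on which every reduction with bandwidth at most $\log^3W$ has length $\Omega(\log W/(\log\log W)^3)$.
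\end{theorem}

\begin{proof}
Write $L:=\log W$. We apply Theorem~\ref{thm:main} with $n':=\lfloor2^{\log^3L}\rfloor\le n$ nodes, $\ell=1$, $B=\lceil L^3\rceil$ and $\delta=4/\log^2L$. Its hypotheses hold for large $L$, since $(n')^\delta=(1-o(1))L^4$ and $L\ge2\log^3L$. As $\delta\log(1/\delta)\cdot\log L=o(1)$, we get a lower bound of $\Omega(L/\log^3L)$ rounds.

Attach $n-n'$ new nodes to $h_1$. The lower bound persists, because $h_1$ can simulate them. Since $B\ge\log^3n$, Theorem~\ref{thm:upper} turns a reduction of length $R$ on this network into an algorithm with $O(R)$ rounds.
\end{proof}

\section{Conclusion and Discussion}

We have constructed networks on which exact SSSP is harder than the auxiliary approximation problem by a factor almost linear in the bit length of the weights. The $O(\log nW)$ successive calls in the framework of~\cite{FN18} thus reflect a sequential dependence in the problem itself.

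For $\log W=n^{\Omega(1)}$, a factor of $(\log W)^\epsilon$ remains between our upper and lower bounds, in addition to polylogarithmic factors. We have not optimized the relation between $\epsilon$ and $\delta$. It would be interesting to find the true complexity of SSSP with arbitrary weights on minor-free networks of constant diameter.

Our lower bounds also hold in the Broadcast CONGEST model used in~\cite{FN18}. Our upper bound does not carry over, since the hubs send different messages to different neighbors. Finally, we do not know whether a similar separation between small and large weights holds for work and depth in the PRAM model.

\end{document}
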